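\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\wt}{\widetilde}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}

\title{Gap-free perturbation bounds for the ordered\\ generalized Schur decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard perturbation bounds for the generalized Schur decomposition need a separation between groups of eigenvalues. We prove nonlocal bounds with absolute constants that need no such separation. They hold for regular complex pairs of any order, with eigenvalues ordered by modulus. Let $\Gamma$ be a circle about the origin, and let $d_k$ be the distance from a pair to the regular pairs with at least $k$ eigenvalues on $\Gamma$. Suppose that the original and perturbed pairs have norm at most one and no eigenvalue on $\Gamma$, and that the perturbation has norm $\epsilon<d_k$. Then the orthogonal projector onto the deflating subspace for the interior of $\Gamma$ changes by a matrix with at most $8(k-1)$ singular values above $16\epsilon/(d_k(d_k-\epsilon))$. The quadratic dependence on $d_k$ is sharp, and for $\epsilon>d_k$ some perturbation makes $\lceil k/2\rceil$ of the singular values equal to one. It follows that, in a bounded family of pairs, the ordered Schur vectors are uniformly stable in a weighted mean-square sense if and only if the moduli of the eigenvalues are uniformly stable in the mean. We also bound this mean-square change using a regularized determinant of the original pair and the diagonal elements of the triangular factors, and we apply the result to random perturbations with a uniformly distributed phase.
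\end{abstract}

\section{Introduction}\label{sec:intro}

The Schur decomposition writes a matrix $A\in\C^{n\times n}$ as $A=UTU^H$, with $U$ unitary and $T$ upper triangular. Its counterpart for a pair $A,B\in\C^{n\times n}$ is the generalized Schur decomposition
\begin{equation}\label{gsd}
A=UTV^H,\qquad B=URV^H,
\end{equation}
where $U,V$ are unitary and $T=(t_{ij})$, $R=(r_{ij})$ are upper triangular. The pair is regular if $\det(A-\lambda B)\not\equiv0$. Its eigenvalues are then $\lambda_i=t_{ii}/r_{ii}\in\C\cup\{\infty\}$, and they can be placed in any order \cite{SS}. We order them by increasing modulus and allow them to be multiple. The leading columns of $U$ and $V$ span the left and right generalized invariant subspaces, also called deflating subspaces.

The perturbation theory of these factors has a long history. In 1973, Stewart \cite{Stewart} bounded the change of a deflating subspace in terms of the separation $\mathrm{dif}$ of two diagonal blocks. Konstantinov et al.\ \cite{KPC} and Sun \cite{Sun} later obtained normwise bounds for the full decompositions. Componentwise bounds are due to Petkov \cite{Petkov} for one matrix and to Zhang, Li and Wei \cite{ZLW} for a pair with distinct eigenvalues. Related bounds use pseudospectra \cite{DK,KK,TE} or eigenvalue gaps \cite{LW}. All these bounds deteriorate as soon as a single eigenvalue of one group approaches the other group. This is the usual situation for a large problem whose eigenvalues fill a curve or a region. H\"older estimates at multiple eigenvalues are studied in \cite{MNO}, with constants that depend on the matrix.

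For Hermitian matrices, a missing gap does little harm. By the Davis--Kahan theorem \cite{DaK}, a few eigenvalues near the dividing point spoil only a few principal angles. Without normality, eigenvalues far from the dividing curve can spoil the angles too. Nevertheless, Haagerup and Schultz \cite{HS} constructed invariant subspaces without a spectral gap for operators in a $\mathrm{II}_1$ factor, and Dykema et al.\ \cite{DSZ} built a Schur decomposition from them. Their work suggests that a perturbation theory independent of gaps and of the dimension should exist for matrices.

We give such a theory here. Zhang, Li and Wei \cite{ZLW} bound the diagonal elements of $T$ and $R$ through the entries of $U^H\Delta U$ and $V^H\Delta V$. We go in the opposite direction and control the unitary factors by the diagonal elements. The main result is Theorem \ref{thm:main}, a $\sin\Theta$ theorem for regular pairs with no eigenvalue exactly on a dividing circle. If a perturbation of size $d_k$ is needed to put $k$ eigenvalues on that circle, then all but $O(k)$ principal angles are $O(\epsilon/d_k^2)$, for pairs of bounded norm and perturbations of size $\epsilon\le d_k/2$. The case $k=1$ is the classical pseudospectral bound. To our knowledge the result is new for $k>1$, also when $B=I_n$. Its proof uses restricted invertibility to turn many large directions of the resolvent into one small perturbation that moves many eigenvalues.

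Section \ref{sec:pre} contains the notation and the exact perturbation equations, and Section \ref{sec:inv} contains the key estimate for the inverse of a pencil. Bounds for generalized invariant subspaces and for $U$ and $V$ are derived in Sections \ref{sec:sub} and \ref{sec:UV}. Section \ref{sec:diag} treats perturbations that are small only in the Frobenius norm, and Section \ref{sec:rand} treats random perturbations. Examples, including those that prove sharpness, are given in Section \ref{sec:ex}.

\section{Preliminaries}\label{sec:pre}

We write $s_1(X)\ge s_2(X)\ge\cdots$ for the singular values of $X$, with $s_j(X)=0$ when $j$ exceeds a dimension of $X$. The spectral and Frobenius norms are $\|X\|_2$ and $\|X\|_F$, and $\preceq$ is the positive semidefinite order. The letter $c$ denotes absolute constants. The mean of $f(w)$ over the circle $|w|=1$ is written $\langle f\rangle$. We will use Weyl's inequality
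\begin{equation}\label{weyl}
|\det(I+X)|\le\prod_i\bigl(1+s_i(X)\bigr).
\end{equation}
Pairs are measured in the norm
\[
\|(A,B)\|=\max_{|\alpha|^2+|\beta|^2=1}\|\beta A-\alpha B\|_2 .
\]
It is at least $\max(\|A\|_2,\|B\|_2)$ and at most the spectral norm of $\left[\begin{smallmatrix}A\\B\end{smallmatrix}\right]$, and it equals $\|(A^H,B^H)\|$.

To treat finite and infinite eigenvalues together, we measure the modulus of $\lambda_i$ by
\[
h_i=\frac{|t_{ii}|^2}{|t_{ii}|^2+|r_{ii}|^2}\in[0,1],\qquad h_1\le\dots\le h_n .
\]
For $0<h<1$, let
\[
\Gamma_h=\Bigl\{\lambda:|\lambda|^2=\frac h{1-h}\Bigr\},\qquad P_h(w)=\sqrt{1-h}\,A-w\sqrt h\,B .
\]
Then $\lambda_i$ lies inside $\Gamma_h$ exactly when $h_i<h$. Also, $P_h(w)$ is invertible for all $|w|=1$ exactly when no eigenvalue lies on $\Gamma_h$. Let $\Pi_h^U$ and $\Pi_h^V$ be the orthogonal projectors onto the spans of the columns $u_i$ of $U$ and $v_i$ of $V$ with $h_i<h$. They depend only on $(A,B)$ and $h$. A statement about $\Pi_h$ refers to both.

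\begin{definition}
For a regular pair $(A,B)$, the number $d_k(A,B;h)$ is the infimum of $\|(F_1,F_2)\|$ over all $(F_1,F_2)$ such that $(A+F_1,B+F_2)$ is regular and has at least $k$ eigenvalues on $\Gamma_h$, counted with algebraic multiplicity. It is $\infty$ if $k$ exceeds the order of the pair.
\end{definition}

Distances of this type are studied in \cite{KMNT}. Clearly
\begin{equation}\label{d1}
\min_{|w|=1}s_n(P_h(w))\le d_1(A,B;h)\le d_2(A,B;h)\le\cdots .
\end{equation}

Let the regular pair $(\wt A,\wt B)=(A+\Delta A,B+\Delta B)$ have the ordered decomposition
\begin{equation}\label{gsdp}
\wt A=\wt U\wt T\wt V^H,\qquad \wt B=\wt U\wt R\wt V^H .
\end{equation}
All quantities belonging to it carry a tilde. We set
\[
M=\max\bigl(\|(A,B)\|,\|(\wt A,\wt B)\|\bigr).
\]

Let $U_2,V_2$ consist of the last $q$ columns of $U,V$, and let $T_{22},R_{22}$ be the corresponding diagonal blocks. Let $\wt U_1,\wt V_1$ consist of the first $p$ columns of $\wt U,\wt V$, with diagonal blocks $\wt T_{11},\wt R_{11}$. We do not require $p+q=n$. The matrices to be bounded are
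\begin{equation}\label{XY}
X=U_2^H\wt U_1,\qquad Y=V_2^H\wt V_1 .
\end{equation}
When $p+q=n$, their singular values give the sines of the principal angles between the original and perturbed deflating subspaces. Put
\begin{gather*}
Q(w)=\sqrt{1-h}\,T_{22}-w\sqrt h\,R_{22},\qquad
\wt Q(w)=\sqrt{1-h}\,\wt T_{11}-w\sqrt h\,\wt R_{11},\\
E(w)=U_2^H\bigl(\sqrt{1-h}\,\Delta A-w\sqrt h\,\Delta B\bigr)\wt V_1 .
\end{gather*}
Since $U_2^HP_h=QV_2^H$ and $\wt P_h\wt V_1=\wt U_1\wt Q$, we have the exact equation $X\wt Q-QY=E$, that is,
\begin{equation}\label{syl}
Q^{-1}X-Y\wt Q^{-1}=Q^{-1}E\wt Q^{-1}.
\end{equation}

Suppose that the eigenvalues of $(T_{22},R_{22})$ lie outside $\Gamma_h$ and those of $(\wt T_{11},\wt R_{11})$ lie inside. Then $Q^{-1}$ is analytic for $|w|\le1$. Moreover, $\wt Q^{-1}$ is analytic for $|w|\ge1$ and equals $-(\sqrt h\,\wt R_{11})^{-1}w^{-1}+O(w^{-2})$ at infinity. Taking the mean of \eqref{syl}, and of $w$ times \eqref{syl}, gives
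\begin{equation}\label{rep}
X=\sqrt{1-h}\;T_{22}\,\bigl\langle Q^{-1}E\wt Q^{-1}\bigr\rangle,\qquad
Y=\sqrt h\;\bigl\langle w\,Q^{-1}E\wt Q^{-1}\bigr\rangle\,\wt R_{11}.
\end{equation}

\section{Bounds for the inverse of a pencil on a circle}\label{sec:inv}

We begin with a form of the restricted invertibility principle of Bourgain and Tzafriri \cite{BT}. The proof adapts the barrier method of Spielman and Srivastava \cite{SpS}. See \cite{Rav} for related results on principal submatrices, and \cite{BGKS} for a different use of the principle in the study of pseudospectra.

\begin{lemma}\label{lem:sel}
Let $H$ be Hermitian, let $s>0$ be such that $H+sI$ is positive definite, and put $\psi(H,s)=\tr\bigl(H(H+sI)^{-1}\bigr)$. Then $H$ has a positive definite principal submatrix, possibly empty, of order at least $\psi(H,s)$.
\end{lemma}

\begin{proof}
We use induction on the order of $H$, and we may assume $\psi(H,s)>0$. If $H\succeq0$, then $H$ has a positive definite principal submatrix of order $\operatorname{rank}H\ge\psi(H,s)$. This covers order one.

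Otherwise $\psi(H,\cdot)$ tends to $-\infty$ at $-\lambda_{\min}(H)>0$ and to $0$ at $\infty$. It therefore has a positive maximum in between, and we replace $s$ by a maximizer. Let $Z=H(H+sI)^{-1}$. Since $s\,\partial_s\psi=\tr Z^2-\tr Z$, we have $\tr Z^2=\tr Z>0$. The diagonal of $Z^2$ is nonnegative, so there is an index $i$ with
\[
Z_{ii}>0,\qquad (Z^2)_{ii}\le Z_{ii}.
\]
From $H-sZ=H^2(H+sI)^{-1}\succeq0$ we get $H_{ii}>0$. Put $b=He_i$ and $H'=H-bb^H/H_{ii}$. Then
\[
H_{ii}-b^H(H+sI)^{-1}b=sZ_{ii}>0 .
\]
Hence $H'+sI$ is positive definite, and the Sherman--Morrison formula gives
\[
\psi(H',s)=\psi(H,s)-\frac{(Z^2)_{ii}}{Z_{ii}}\ge\psi(H,s)-1 .
\]
The $i$th row and column of $H'$ vanish. Deleting them does not change $\psi$ and leaves the Schur complement of $H_{ii}$ in $H$. By induction, this Schur complement has a positive definite principal submatrix of order at least $\psi(H,s)-1$. Adding $i$ to its index set completes the proof.
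\end{proof}

The next theorem produces a single matrix $F$ that satisfies $k$ eigenvector equations at once. Treating the equations one at a time would let the norm of $F$ grow with $k$.

\begin{theorem}\label{thm:key}
Let $\mu$ be a probability measure on a compact set $\mathcal K\subset\C$, let $\Phi:\mathcal K\to\C^{m\times m'}$ be continuous, and let $G=\int\Phi\Phi^H\,d\mu$. Suppose that $1\le k\le j$ and $s_j(G)>0$. Then there are $F\in\C^{m'\times m}$, points $w_1,\dots,w_k\in\mathcal K$ and linearly independent vectors $\xi_1,\dots,\xi_k\in\C^m$ such that
\[
\xi_l=\Phi(w_l)F\xi_l\quad(1\le l\le k),\qquad
\|F\|_2\le\frac{2j}{(j-k+1)\sqrt{s_j(G)}} .
\]
\end{theorem}

\begin{proof}
The convex hull of the compact set $\{\Phi(z)\Phi(z)^H:z\in\mathcal K\}$ is compact. Hence $G$ is a finite convex combination $\sum_a\mu_a\Phi(z_a)\Phi(z_a)^H$. Using $j$ leading eigenvectors of $G$, choose $S\in\C^{j\times m}$ with $SGS^H=I_j$ and $\|S\|_2=s_j(G)^{-1/2}$. Let the columns of $N_a$ be an orthonormal basis of the range of $\Phi(z_a)^HS^H$. There are at most $j$ of them. Define
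\[
C=\bigl[\sqrt{\mu_1}N_1,\ \sqrt{\mu_2}N_2,\ \dots\bigr],\qquad
\Xi=\bigl[\sqrt{\mu_1}\,\Phi(z_1)N_1,\ \sqrt{\mu_2}\,\Phi(z_2)N_2,\ \dots\bigr].
\]
Because $S\Phi(z_a)N_aN_a^H=S\Phi(z_a)$, we have
\[
CC^H\preceq I,\qquad \tr CC^H\le j,\qquad (S\Xi)(S\Xi)^H=I_j .
\]

Let $\gamma=(j-k+1)/(2j)\le1/2$ and
\[
H=(S\Xi)^H(S\Xi)-\gamma^2C^HC .
\]
The first term is an orthogonal projector of rank $j$. By the monotonicity of eigenvalues, $H$ has $j$ eigenvalues that are at least $1-\gamma^2$. Its negative eigenvalues are all at least $-\gamma^2$, and their sum is at least $-j\gamma^2$. For $s=\gamma^2+\gamma/(1-\gamma)$ we obtain
\[
\psi(H,s)\ge\frac{j(1-\gamma^2)}{1-\gamma^2+s}-\frac{j\gamma^2}{s-\gamma^2}
=j(1-2\gamma+\gamma^3)>k-1 .
\]

By Lemma \ref{lem:sel}, $H$ has a positive definite principal submatrix of order $k$. Let $C_0$ and $\Xi_0$ consist of the corresponding columns of $C$ and $\Xi$. For every nonzero $x\in\C^k$,
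\[
\gamma\|C_0x\|_2<\|S\Xi_0x\|_2\le s_j(G)^{-1/2}\|\Xi_0x\|_2 .
\]
Thus $\Xi_0$ has full column rank, and $F=C_0\Xi_0^\dagger$ satisfies $F\Xi_0=C_0$ and the stated norm bound. Finally, each column $\xi_l$ of $\Xi_0$ is $\Phi(w_l)$ times the corresponding column $F\xi_l$ of $C_0$, where $w_l$ is one of the points $z_a$.
\end{proof}

Now let $(A,B)$ be regular with no eigenvalue on $\Gamma_h$. We apply Theorem \ref{thm:key} on the unit circle to
\[
\Phi(w)=P_h(w)^{-1}\bigl[-\sqrt{1-h}\,I,\ \ w\sqrt h\,I\bigr],
\]
for which $G=\langle P_h^{-1}P_h^{-H}\rangle$. Writing $F=\left[\begin{smallmatrix}F_1\\F_2\end{smallmatrix}\right]$, we have $\|(F_1,F_2)\|\le\|F\|_2$ and
\[
(A+F_1)\xi_l=\mu_l(B+F_2)\xi_l,\qquad \mu_l=w_l\sqrt{h/(1-h)}\in\Gamma_h .
\]
The pair $(A+F_1,B+F_2)$ might be singular. To deal with this, choose $A_0$ with $A_0\xi_l=\mu_l\xi_l$ for all $l$, and add $\tau(A_0,I)$ to the pair. For all small $\tau>0$ the second matrix is invertible, and the $\xi_l$ are $k$ independent eigenvectors with eigenvalues on $\Gamma_h$. Therefore $d_k(A,B;h)\le\|F\|_2$.

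The pair $(A^H,B^H)$ has the same distances $d_k$, so the argument also applies to $\langle P_h^{-H}P_h^{-1}\rangle$. We have proved the following.

\begin{theorem}\label{thm:gram}
Let $(A,B)$ be regular with no eigenvalue on $\Gamma_h$, and let $G$ be $\langle P_h^{-1}P_h^{-H}\rangle$ or $\langle P_h^{-H}P_h^{-1}\rangle$. For $1\le k\le j$,
\[
\sqrt{s_j(G)}\le\frac{2j}{j-k+1}\cdot\frac1{d_k(A,B;h)} .
\]
In particular, $s_{2k-1}(G)\le16/d_k(A,B;h)^2$.
\end{theorem}

\begin{remark}
Integrals of this kind are the dichotomy parameters of spectral division methods (e.g., \cite{Mal}), where their norm is compared with the largest resolvent norm on the circle. Theorem \ref{thm:gram} gives a spectral meaning to their other singular values.
\end{remark}

\section{Gap-free perturbation bounds for generalized invariant subspaces}\label{sec:sub}

Assume that neither $(A,B)$ nor $(\wt A,\wt B)$ has an eigenvalue on $\Gamma_h$, and let $\epsilon=\|(\Delta A,\Delta B)\|$. In \eqref{XY}, let $U_2,V_2$ contain the columns with $h_i>h$, and let $\wt U_1,\wt V_1$ contain those with $\wt h_j<h$. Denote by $Z$ either of the two means in \eqref{rep}, and put
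\[
G=\langle Q^{-1}Q^{-H}\rangle,\qquad \wt G=\langle\wt Q^{-H}\wt Q^{-1}\rangle .
\]
Let $\Psi$ be the orthogonal projector that removes $2k-2$ leading eigenvectors of $G$, or all of them if there are fewer. Let $\wt\Psi$ remove $2l-2$ leading eigenvectors of $\wt G$ in the same way. Since $\|E(w)\|_2\le\epsilon$, the Cauchy--Schwarz inequality gives, for unit vectors $a$ and $b$,
\[
|a^H\Psi Z\wt\Psi b|\le\epsilon\,\bigl\langle\|Q^{-H}\Psi a\|_2^2\bigr\rangle^{1/2}\bigl\langle\|\wt Q^{-1}\wt\Psi b\|_2^2\bigr\rangle^{1/2}
\le\epsilon\sqrt{s_{2k-1}(G)\,s_{2l-1}(\wt G)} .
\]
The matrix $Z-\Psi Z\wt\Psi$ has rank at most $2k+2l-4$. Hence \eqref{rep} and Theorem \ref{thm:gram} yield
\begin{equation}\label{block}
\max\bigl(s_{2k+2l-3}(X),\,s_{2k+2l-3}(Y)\bigr)\le
\frac{16M\epsilon}{d_k(T_{22},R_{22};h)\;d_l(\wt T_{11},\wt R_{11};h)} .
\end{equation}

Next we express the bound through the original pair alone. A perturbation of one diagonal block is also a perturbation of the whole pair, of the same norm, and it leaves the other eigenvalues unchanged. With $d_k=d_k(A,B;h)$ and $k\le n$, this gives
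\[
d_k(T_{22},R_{22};h)\ge d_k,\qquad
d_k(\wt T_{11},\wt R_{11};h)\ge d_k(\wt A,\wt B;h)\ge d_k-\epsilon .
\]
So for $\epsilon<d_k$, at most $4k-4$ singular values of $(I-\Pi_h)\wt\Pi_h$ exceed $16M\epsilon/(d_k(d_k-\epsilon))$. Exchanging the two pairs gives the same conclusion for $\Pi_h(I-\wt\Pi_h)$. The nonzero singular values of these two matrices together are those of $\Pi_h-\wt\Pi_h$. Thus
\begin{equation}\label{main}
s_{8k-7}(\Pi_h-\wt\Pi_h)\le\frac{16M\epsilon}{d_k(d_k-\epsilon)} .
\end{equation}

There is a converse. Let $\epsilon_0>d_k$, and take a regular pair $(\widehat A,\widehat B)$ at distance less than $\epsilon_0$ from $(A,B)$ with at least $k$ eigenvalues on $\Gamma_h$. For small $\tau>0$, the two pairs $((1\pm\tau)\widehat A,\widehat B)$ are still within $\epsilon_0$ of $(A,B)$ and have no eigenvalue on $\Gamma_h$. Their numbers of eigenvalues inside $\Gamma_h$ differ by at least $k$. For one of them, the ranks of $\Pi_h$ and $\wt\Pi_h$ therefore differ by at least $\lceil k/2\rceil$. The range of the projector of larger rank then meets the kernel of the other in a subspace of at least that dimension.

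These results are collected in the main theorem.

\begin{theorem}\label{thm:main}
Let $(A,B)$ be a regular pair of order $n$ with no eigenvalue on $\Gamma_h$, let $1\le k\le n$, and let $d_k=d_k(A,B;h)$.
\begin{enumerate}
\item[(a)] Let $(\wt A,\wt B)$ be regular with no eigenvalue on $\Gamma_h$, and let $\epsilon=\|(\Delta A,\Delta B)\|$. With both decompositions split at $\Gamma_h$, the bound \eqref{block} holds for every $l\ge1$. If $\epsilon<d_k$, then \eqref{main} holds.
\item[(b)] For every $\epsilon_0>d_k$ there is such a pair $(\wt A,\wt B)$ with $\epsilon<\epsilon_0$ and $s_{\lceil k/2\rceil}(\Pi_h-\wt\Pi_h)=1$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $k=l=1$, the bound \eqref{block} is, up to its constant, the usual resolvent estimate. For $k>1$, eigenvalues on opposite sides of $\Gamma_h$ may be arbitrarily close, so that $\mathrm{dif}$ and $d_1$ are arbitrarily small. The subspaces may even have different dimensions. Up to a square root in the size of the perturbation and a constant factor in $k$, Theorem \ref{thm:main} says that a deflating subspace is unstable in $k$ directions exactly when its dimension can be changed by $k$. Section \ref{sec:sharp} shows that the square root is necessary.
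\end{remark}

\begin{remark}
Replacing $(A,B)$ by a unitary $2\times2$ combination of $A$ and $B$ rotates the Riemann sphere and preserves the norm and the deflating subspaces. Hence Theorem \ref{thm:main} extends to any circle or line.
\end{remark}

\section{Gap-free perturbation bounds for $U$ and $V$}\label{sec:UV}

Without gaps, individual columns of $U$ and $V$ cannot be stable, because columns that belong to nearby eigenvalues may mix freely. We therefore weight each entry of $U^H\wt U$ and $V^H\wt V$ by the distance between the corresponding moduli:
\[
\cD_U=\frac1n\sum_{i,j}|h_i-\wt h_j|\,|u_i^H\wt u_j|^2,\qquad
\cD_V=\frac1n\sum_{i,j}|h_i-\wt h_j|\,|v_i^H\wt v_j|^2,\qquad
\cD=\max(\cD_U,\cD_V).
\]
For $i>j$, the numbers $u_i^H\wt u_j$ and $v_i^H\wt v_j$ are the components of the basic perturbation vectors of \cite{ZLW}. The arrays $(|u_i^H\wt u_j|^2)$ and $(|v_i^H\wt v_j|^2)$ are doubly stochastic, so $\cD\le1$. Their entries with $|h_i-\wt h_j|\ge\delta$ carry a fraction at most $\cD/\delta$ of the total weight.

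The term $|u_i^H\wt u_j|^2$ appears in $\|\Pi_h^U-\wt\Pi_h^U\|_F^2$ exactly when $h$ lies between $h_i$ and $\wt h_j$. Therefore
\begin{equation}\label{layer}
\cD_U=\frac1n\int_0^1\|\Pi^U_h-\wt\Pi^U_h\|_F^2\,dh,
\end{equation}
and likewise for $V$. In particular, $\cD$ does not depend on the choice of the ordered decompositions. Averaging over the dividing point in this way is familiar for Hermitian operators from the work of Connes \cite{Connes}. Since $\|\Pi_h-\wt\Pi_h\|_F^2\ge|\operatorname{rank}\Pi_h-\operatorname{rank}\wt\Pi_h|$, we also have
\begin{equation}\label{lower}
\frac1n\sum_i|h_i-\wt h_i|\le\cD .
\end{equation}

Define the sensitivities of the moduli and of the Schur vectors by
\[
\omega(\epsilon)=\sup\frac1n\sum_i|h_i-\wt h_i|,\qquad \Omega(\epsilon)=\sup\cD,
\]
where both suprema run over the regular pairs with $\|(\Delta A,\Delta B)\|\le\epsilon$. By \eqref{lower}, $\omega\le\Omega$.

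For the opposite direction, fix $\eta\ge2\epsilon$ and $\delta>0$. Let $\kappa(h)$ be the number of $k$ with $d_k(A,B;h)<\eta$. Some regular pair within $\eta$ of $(A,B)$ has at least $\kappa(h)$ eigenvalues on $\Gamma_h$. At most $n\omega(\eta)/\delta$ of its ordered moduli differ from the corresponding $h_i$ by $\delta$ or more. Hence
\begin{equation}\label{kappa}
\kappa(h)\le\#\{i:|h_i-h|<\delta\}+\frac{n\omega(\eta)}\delta .
\end{equation}
Consider a regular pair within $\epsilon$ of $(A,B)$. For all but finitely many $h$, we may use \eqref{main} with $k=\kappa(h)+1$ and $d_k\ge\eta$. This gives
\[
\|\Pi_h-\wt\Pi_h\|_F^2\le8\kappa(h)+n\Bigl(\frac{32M\epsilon}{\eta^2}\Bigr)^2,
\]
which is also true when $\kappa(h)=n$. Inserting \eqref{kappa} and integrating, we find
\[
\cD\le16\delta+\frac{8\omega(\eta)}\delta+\Bigl(\frac{32M\epsilon}{\eta^2}\Bigr)^2 .
\]
Minimizing over $\delta$ leads to the next theorem.

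\begin{theorem}\label{thm:UV}
Let $(A,B)$ be regular and let $M_0=\|(A,B)\|$. For $0<2\epsilon\le\eta$,
\begin{equation}\label{UV}
\omega(\epsilon)\le\Omega(\epsilon)\le23\sqrt{\omega(\eta)}+\Bigl(\frac{32(M_0+\epsilon)\epsilon}{\eta^2}\Bigr)^2 .
\end{equation}
Consequently, over any bounded family of regular pairs of arbitrary orders, $\Omega(\epsilon)\to0$ uniformly as $\epsilon\to0$ if and only if $\omega(\epsilon)\to0$ uniformly.
\end{theorem}

The last assertion follows by taking $\eta=\epsilon^a$ for any $0<a<1/2$. Section \ref{sec:sharp} shows that no $a>1/2$ can serve in a bound of this kind.

\section{Perturbation bounds from the diagonal elements of $T$ and $R$}\label{sec:diag}

Theorem \ref{thm:UV} concerns the worst perturbation of a given size. We now bound the effect of a given perturbation, which needs to be small only in the sense of
\[
\epsilon_F=\Bigl(\frac{\|\Delta A\|_F^2+\|\Delta B\|_F^2}{n}\Bigr)^{1/2}.
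\]
For $\eta>0$, define
\begin{gather*}
\ell(h)=\Bigl\langle\sum_{i=1}^n\log\Bigl(1+\frac{\eta}{s_i(P_h(w))}\Bigr)\Bigr\rangle,\qquad
\cL(\eta)=\frac1n\int_0^1\ell(h)\,dh,\\
\cH=\frac1{2n}\sum_{i=1}^n\log\bigl(|t_{ii}|^2+|r_{ii}|^2\bigr).
\end{gather*}
Jensen's formula gives $\langle\log|\sqrt{1-h}\,t-w\sqrt h\,r|\rangle=\log\max(\sqrt{1-h}\,|t|,\sqrt h\,|r|)$. The integral of this expression over $h$ is $\frac12\log(|t|^2+|r|^2)-\frac12$. Therefore
\begin{equation}\label{height}
\cH-\frac12=\frac1n\int_0^1\bigl\langle\log|\det P_h|\bigr\rangle\,dh,\qquad
\cL(\eta)+\cH-\frac12=\frac1n\int_0^1\Bigl\langle\sum_i\log\bigl(s_i(P_h)+\eta\bigr)\Bigr\rangle\,dh .
\end{equation}
So $\cL(\eta)$ is the amount by which regularization raises the mean log-determinant. It is finite for each regular pair and tends to zero with $\eta$.

Fix $0<\delta\le1/2$ and $\delta<h<1-\delta$. In \eqref{XY}, let $U_2,V_2$ now contain the columns with $h_i>h+\delta$, and let $\wt U_1,\wt V_1$ contain those with $\wt h_j<h-\delta$. We first bound $Q^{-1}$ on a subspace that does not depend on $w$.

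Put $h'=h+\delta$ and
\[
f(z)=\bigl(\sqrt{1-h'}\,T_{22}-z\sqrt{h'}\,R_{22}\bigr)^{-1},
\]
which is analytic for $|z|\le1$. Let $G$ be the mean of $\Phi\Phi^H$ over the circle $|z|=e^{-\delta}$, where $\Phi(z)=zf(z)$. We claim that
\begin{equation}\label{claim}
s_{2k-1}(G)\le16/\eta^2\qquad\text{for } k=\lfloor\ell(h')/\delta\rfloor+1 .
\end{equation}
Suppose not. Theorem \ref{thm:key} then gives $F$ with $\|F\|_2\le\eta$ such that $\chi(z)=\det(I-zf(z)F)$ has at least $k$ zeros on $|z|=e^{-\delta}$, counted with multiplicity. Here we use that the order of a zero is at least the dimension of the kernel. Since $\chi(0)=1$, Jensen's formula and \eqref{weyl} give
\[
k\delta\le\langle\log|\chi|\rangle\le\Bigl\langle\sum_i\log\bigl(1+\eta\,s_i(f)\bigr)\Bigr\rangle\le\ell(h').
\]
The last step holds because $f(w)$ is a diagonal block of $(U^HP_{h'}(w)V)^{-1}$ for almost every $w$. This contradicts the choice of $k$ and proves \eqref{claim}.

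Hence there is an orthogonal projector $\Psi$ of corank at most $2\ell(h+\delta)/\delta$ with $\|\Psi G\Psi\|_2\le16/\eta^2$. For a unit vector $a$, expand $a^H\Psi f(z)=\sum_{\nu\ge0}b_\nu z^\nu$. Parseval's identity gives $\sum_\nu\|b_\nu\|_2^2e^{-2\delta\nu}\le16e^{2\delta}/\eta^2$. By the Cauchy--Schwarz inequality and $\delta\le1/2$,
\[
\|\Psi f(z)\|_2^2\le\frac{16e^{2\delta}}{\eta^2(1-e^{-2\delta})}\le\frac{36}{\delta\eta^2}\qquad(|z|\le e^{-2\delta}).
\]
Now $Q(w)^{-1}=\sqrt{(1-h')/(1-h)}\,f(\rho w)$, where
\[
\log\frac1\rho=\frac12\int_h^{h'}\frac{dx}{x(1-x)}\ge2\delta .
\]
It follows that $\|\Psi Q(w)^{-1}\|_2\le6/(\eta\sqrt\delta)$ for all $|w|=1$.

The same argument applies to $(\wt B^H,\wt A^H)$, with the diagonal block $(\wt R_{11}^H,\wt T_{11}^H)$ and with $1-h$ in place of $h$. It gives a projector $\wt\Psi$ of corank at most $2\wt\ell(h-\delta)/\delta$ such that $\|\wt Q(w)^{-1}\wt\Psi\|_2\le6/(\eta\sqrt\delta)$.

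Since $\|E(w)\|_F\le\sqrt n\,\epsilon_F$, each mean $Z$ in \eqref{rep} satisfies $\|\Psi Z\wt\Psi\|_F\le36\sqrt n\,\epsilon_F/(\delta\eta^2)$. The rank of $Z-\Psi Z\wt\Psi$ is at most the sum of the two coranks. As $X$ and $Y$ are contractions, the Eckart--Young theorem yields
\[
\max\bigl(\|X\|_F^2,\|Y\|_F^2\bigr)\le\frac{2\bigl(\ell(h+\delta)+\wt\ell(h-\delta)\bigr)}\delta+n\Bigl(\frac{36M\epsilon_F}{\delta\eta^2}\Bigr)^2 .
\]
The integral of $\|X\|_F^2$ over $\delta<h<1-\delta$ equals $\sum_{i,j}\max(h_i-\wt h_j-2\delta,0)\,|u_i^H\wt u_j|^2$, and similarly for $Y$. Adding the estimate with the two pairs exchanged, we obtain
\[
\cD\le2\delta+\frac{4\bigl(\cL(\eta)+\wt\cL(\eta)\bigr)}\delta+2\Bigl(\frac{36M\epsilon_F}{\delta\eta^2}\Bigr)^2 .
\]
Take $\delta$ to be the larger of $\bigl(2\cL(\eta)+2\wt\cL(\eta)\bigr)^{1/2}$ and $(36M\epsilon_F/\eta^2)^{2/3}$. Then $\cD\le6\delta$, and this is trivial if $\delta>1/2$. Thus
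\begin{equation}\label{frob}
\cD\le9\bigl(\cL(\eta)+\wt\cL(\eta)\bigr)^{1/2}+66\Bigl(\frac{M\epsilon_F}{\eta^2}\Bigr)^{2/3}.
\end{equation}

It remains to remove $\wt\cL$. By Mirsky's inequality \cite{SS},
\[
\sum_i|s_i(\wt P_h)-s_i(P_h)|\le\sqrt n\,\|\wt P_h-P_h\|_F\le n\epsilon_F .
\]
The function $\log(x+\eta)$ has Lipschitz constant $1/\eta$ on $[0,\infty)$. So \eqref{height} gives
\begin{equation}\label{Ltilde}
\wt\cL(\eta)\le\cL(\eta)+\frac{\epsilon_F}\eta+\cH-\wt\cH .
\end{equation}
We arrive at the following theorem.

\begin{theorem}\label{thm:diag}
Let $(A,B)$ and $(\wt A,\wt B)$ be regular, with the ordered decompositions \eqref{gsd} and \eqref{gsdp}. For every $\eta>0$, the bound \eqref{frob} holds, and
\[
\cD\le9\Bigl(2\cL(\eta)+\frac{\epsilon_F}\eta+\frac1{2n}\sum_{i=1}^n\log\frac{|t_{ii}|^2+|r_{ii}|^2}{|\wt t_{ii}|^2+|\wt r_{ii}|^2}\Bigr)^{1/2}+66\Bigl(\frac{M\epsilon_F}{\eta^2}\Bigr)^{2/3}.
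\]
\end{theorem}

\begin{remark}
Apart from norms, the perturbed pair enters this bound through a single number, the product of the lengths of its diagonal pairs $(\wt t_{ii},\wt r_{ii})$. When $\cL(\eta)$ is small and $\epsilon_F$ is small relative to $\eta$ and $\eta^2/M$, the Schur vectors can move substantially only if this product shrinks. Uniform smallness of $\cL(\eta)$ is an averaged form of the integrability condition in Girko's method for limiting eigenvalue distributions \cite{BC}. For $B=I_n$, the qualitative content of \eqref{frob} is in the spirit of the uniqueness of the projections in \cite{HS}.
\end{remark}

\section{Bounds for random perturbations}\label{sec:rand}

We call a random perturbation \emph{phase invariant} if $(\zeta\Delta A,\zeta\Delta B)$ has the same distribution as $(\Delta A,\Delta B)$ for every $|\zeta|=1$. An arbitrary fixed perturbation multiplied by one uniformly random phase is an example.

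Let $(A,B)$ be regular and fix $(\Delta A,\Delta B)$. The pair $(A+\zeta\Delta A,B+\zeta\Delta B)$ is regular for all but finitely many $\zeta$. The function $\log|\det(P_h+\zeta(\wt P_h-P_h))|$ is subharmonic in $\zeta$. By \eqref{height}, the mean of $\wt\cH$ over $|\zeta|=1$ is therefore at least $\cH$. By \eqref{Ltilde}, the mean of $\wt\cL(\eta)$ is at most $\cL(\eta)+\epsilon_F/\eta$.

Now let the perturbation be phase invariant with $\E\|(\Delta A,\Delta B)\|^2\le\epsilon^2$, and put $M_0=\|(A,B)\|$. We have $\epsilon_F\le\sqrt2\,\|(\Delta A,\Delta B)\|$ and $M\le M_0+\|(\Delta A,\Delta B)\|$. Taking expectations in \eqref{frob} and using concavity, we get
\begin{equation}\label{phase}
\E\,\cD\le9\Bigl(2\cL(\eta)+\frac{2\epsilon}\eta\Bigr)^{1/2}+84\Bigl(\frac{(M_0+\epsilon)\epsilon}{\eta^2}\Bigr)^{2/3}.
\end{equation}

Next we show that Gaussian noise makes $\cL$ small for every pair. Let $N$ be an $n\times n$ matrix of independent centered complex Gaussian entries of variance $1/n$. Recall that $\E\|N\|_2^4\le c$. The regularizing effect of $N$ is well known \cite{Sniady}, and we derive the estimate we need by the negative second moment method of Tao and Vu \cite{TV}.

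Let $K=C+N$ with $C$ fixed. For $1\le k\le n/2$, let $K'$ consist of $n-k$ columns of $K$. Then $\sum_{i\le n-k}s_i(K')^{-2}=\sum_i\Delta_i^{-2}$, where $\Delta_i$ is the distance from the $i$th column of $K'$ to the span of the others. Given the other columns, $\Delta_i$ is the length of a shifted Gaussian vector in $\C^{k+1}$. This length is stochastically smallest when the shift is zero, so $\E\Delta_i^{-2}\le n/k$. By interlacing,
\[
\E\,s_{n-2k+1}(K)^{-2}\le\frac1k\,\E\sum_{i\le n-k}s_i(K')^{-2}\le\frac{n^2}{k^2}.
\]
Taking $k=\lfloor m/2\rfloor$ shows that $\E\,s_{n-m+1}(K)^{-2/3}\le(3n/m)^{2/3}$ for $2\le m\le n$. For the smallest singular value we use all $n$ columns. Then $s_n(K)^{-1}\le\sum_i\Delta_i^{-1}$ and $\E\Delta_i^{-1}\le\sqrt{\pi n}$, so $\E\,s_n(K)^{-2/3}\le\pi^{1/3}n$. Altogether,
\[
\E\sum_is_i(K)^{-2/3}\le(\pi^{1/3}+3^{5/3})n\le8n .
\]
Let $\cL_\sigma$ and $\cH_\sigma$ belong to the pair $(A+\sigma N,B)$, which is regular almost surely. Its pencil is $P_h+\sigma\sqrt{1-h}\,N$. From $\log(1+x)\le x^{2/3}$ and $\int_0^1(1-h)^{-1/3}dh=3/2$, we obtain
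\begin{equation}\label{gauss}
\E\,\cL_\sigma(\eta)\le12(\eta/\sigma)^{2/3}.
\end{equation}

Suppose that $M_0\le1$, $0<\sigma\le1$ and $x=\epsilon/\sigma^2\le1$. Apply \eqref{phase} to $(A+\sigma N,B)$, conditionally on $N$, with $\eta=\sigma x^{2/5}$. Averaging over $N$ and using \eqref{gauss} gives $\E\,\cD\le cx^{2/15}$. For $x>1$ this is trivial. We summarize as follows.

\begin{theorem}\label{thm:rand}
Let $(\Delta A,\Delta B)$ be phase invariant with $\E\|(\Delta A,\Delta B)\|^2\le\epsilon^2$.
\begin{enumerate}
\item[(a)] For every regular pair $(A,B)$ and every $\eta>0$, the bound \eqref{phase} holds.
\item[(b)] Let $(A,B)$ be any pair with $\|(A,B)\|\le1$, let $0<\sigma\le1$, and let $N$ be independent of the perturbation. For the pair $(A+\sigma N,B)$ and its perturbation by $(\Delta A,\Delta B)$,
\[
\E\,\cD\le c\,(\epsilon/\sigma^2)^{2/15}.
\]
\end{enumerate}
\end{theorem}

For the ordinary Schur decomposition, the condition on $\cL$ is also necessary.

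\begin{theorem}\label{thm:iff}
Let $\mathfrak F$ be a family of square matrices of arbitrary orders with $\|A\|_2\le1$. Take $B=I$ and $\Delta B=0$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\cL(\eta)\to0$ as $\eta\to0$, uniformly over $\mathfrak F$.
\item[(b)] $\E\,\cD\to0$ as $\epsilon\to0$, uniformly over $\mathfrak F$ and over all phase invariant $\Delta A$ with $\E\|\Delta A\|_2^2\le\epsilon^2$.
\item[(c)] For $\Delta A=\sigma N$, $\E\,\cD\to0$ as $\sigma\to0$, uniformly over $\mathfrak F$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{phase}, (a) implies (b), and (c) is a special case of (b). Assume (c), and let $\sigma\le1$. Fix $h$ and $w$, write $P=P_h(w)$ and $\sigma'=\sigma\sqrt{1-h}$, and let $O$ be a unitary polar factor of $P$. Subharmonicity and \eqref{weyl} give
\[
\sum_i\log(s_i(P)+\eta)=\log|\det(P+\eta O)|\le\E\log|\det(P+\sigma'N+\eta O)|\le\E\sum_i\log\bigl(s_i(P+\sigma'N)+\eta\bigr).
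\]
By \eqref{height} and \eqref{gauss}, it follows that
\[
\cL(\eta)\le12(\eta/\sigma)^{2/3}+\E\,\cH_\sigma-\cH .
\]
Since $B=I$, we have $\cH=-\frac1{2n}\sum_i\log(1-h_i)$. The function $-\log(1-h)$ is convex, and its derivative at $\wt h_i$ is $1+|\wt\lambda_i|^2$. Hence \eqref{lower} gives
\[
\cH_\sigma-\cH\le\tfrac12\bigl(1+\|A+\sigma N\|_2^2\bigr)\cD .
\]
Using the Cauchy--Schwarz inequality and $\cD\le1$, we conclude that
\[
\cL(\eta)\le12(\eta/\sigma)^{2/3}+c\,(\E\,\cD)^{1/2}.
\]
The choice $\sigma=\sqrt\eta$ proves (a).
\end{proof}

\begin{remark}
In their construction, Haagerup and Schultz \cite{HS} also add noise, and they integrate the resolvent in $L^p$ with $p<1$. The bound \eqref{frob} needs no noise and only the logarithmic quantity $\cL$. We do not claim that the exponents in Theorems \ref{thm:diag} and \ref{thm:rand}, or the power of $\omega$ in \eqref{UV}, are optimal.
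\end{remark}

\section{Examples}\label{sec:ex}

\subsection{On the sharpness of the quadratic dependence}\label{sec:sharp}

We use Jordan blocks, as is customary in comparisons of separations (e.g., \cite{Varah}). Let $J$ be the upper triangular nilpotent Jordan block of order $m$, let $0<g<1$ and $\epsilon=g^{2m-1}$, and take
\[
A=\begin{bmatrix}J&0\\0&gI\end{bmatrix},\qquad
B=\begin{bmatrix}gI&0\\0&J\end{bmatrix},\qquad
\Delta A=\begin{bmatrix}0&0\\\epsilon\,e_me_1^T&0\end{bmatrix},\qquad \Delta B=0 .
\]
Both pairs have the eigenvalues $0$ and $\infty$, each with multiplicity $m$. The perturbed right deflating subspace for $0$ is the range of $\left[\begin{smallmatrix}I\\Y_0\end{smallmatrix}\right]$, where $\epsilon e_me_1^T+gY_0=JY_0J/g$. The solution is
\[
Y_0=-\epsilon\sum_{\nu=0}^{m-1}g^{-2\nu-1}e_{m-\nu}e_{1+\nu}^T .
\]
Thus $\|Y_0\|_2=1$, and the largest principal angle is $\pi/4$. On the other hand, the finite Neumann series for the two blocks of $P_h^{-1}$, together with \eqref{d1}, give
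\begin{equation}\label{exlow}
d_k(A,B;h)\ge\min_{|w|=1}s_{2m}(P_h(w))\ge\frac{\min(h,1-h)^{m/2}}m\,g^m .
\end{equation}

A direct sum of $r$ copies has $r$ angles equal to $\pi/4$, the same $\epsilon$, and the same lower bound for every $d_k$. Given $a<2$, choose $m$ with $am<2m-1$. Then $\epsilon/d_k^a\to0$ as $g\to0$, while $M$ stays bounded. So no estimate $s_r(\Pi_h-\wt\Pi_h)\le C\epsilon/d_k^a$ can replace \eqref{main}, whatever the dependence of $r$ and $C$ on $k$.

For one copy, \eqref{layer} gives $\Omega(\epsilon)\ge1/(2m)$. Given $a>1/2$, choose $m$ with $a(2m-1)>m$, and put $\eta=\epsilon^a=o(g^m)$. Fix $h$. By \eqref{exlow}, for small $g$ every pair within $\eta$ of $(A,B)$ has an invertible pencil on $\Gamma_h$, and hence exactly $m$ eigenvalues inside $\Gamma_h$. Since $h$ is arbitrary, $\omega(\epsilon^a)\to0$ as $g\to0$, although $\Omega(\epsilon)$ does not tend to zero.

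\subsection{On a defective family without gaps}

Let $B=I_n$ and
\[
A=\begin{bmatrix}D_1&C\\0&D_2\end{bmatrix},\qquad\|A\|_2\le1,
\]
where $D_1,D_2$ are arbitrary Hermitian matrices and $C$ is arbitrary. The eigenvalues may be arbitrarily dense, and $A$ may be defective. The separation between the eigenvalues inside and outside a given circle therefore has no positive lower bound on this family.

A pair within $\eta\le1/2$ of $(A,I_n)$ has the eigenvalues of a matrix $A+F$ with $\|F\|_2\le4\eta$. A similarity by $\diag(I,\sqrt\eta\,I)$ turns $A+F$ into $\diag(D_1,D_2)+F'$ with $\|F'\|_2\le c\sqrt\eta$. By Kahan's theorem \cite{Kahan}, the eigenvalues of a Hermitian matrix and of its perturbation by $F'$ can be matched so that their squared distances sum to at most $2\|F'\|_F^2$. The map $\lambda\mapsto|\lambda|^2/(1+|\lambda|^2)$ has Lipschitz constant less than one, and sorting is the optimal matching on the real line. Hence $\omega(\eta)\le c\sqrt\eta$. Theorem \ref{thm:UV} with $\eta=\epsilon^{8/17}$ now gives
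\[
\Omega(\epsilon)\le c\,\epsilon^{2/17},
\]
uniformly in $n$, $D_1$, $D_2$ and $C$.

\subsection{On the case $B=I_n$}

For a single matrix, the circle can be replaced by any rectifiable Jordan curve $\Gamma$, of length $|\Gamma|$. Let $\widehat d_k(C)$ be the infimum of $\|F\|_2$ such that $C+F$ has at least $k$ eigenvalues on $\Gamma$. Suppose that $A$ and $\wt A$ have no eigenvalue on $\Gamma$, and order their Schur decompositions so that the eigenvalues inside $\Gamma$ come first. Splitting both decompositions at $\Gamma$, we have
\[
X=U_2^H\wt U_1=\frac1{2\pi\mathrm i}\oint_\Gamma(T_{22}-zI)^{-1}U_2^H\Delta A\,\wt U_1(\wt T_{11}-zI)^{-1}\,dz .
\]
Apply Theorem \ref{thm:key} with normalized arc length to $\Phi(z)=(zI-T_{22})^{-1}$. The equation $\xi=\Phi(z)F\xi$ says that $z$ is an eigenvalue of $T_{22}+F$. Do the same for $\wt T_{11}^H$ on the conjugate curve. The argument for \eqref{block} then gives, for all $k,l\ge1$,
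\[
s_{2k+2l-3}(X)\le\frac{8|\Gamma|}{\pi}\cdot\frac{\|\Delta A\|_2}{\widehat d_k(T_{22})\,\widehat d_l(\wt T_{11})} .
\]
In this bound only perturbations of the matrix itself enter the distances $\widehat d_k$.

\begin{thebibliography}{99}
\small
\bibitem{BGKS} Banks, J., Garza-Vargas, J., Kulkarni, A., Srivastava, N.: Overlaps, eigenvalue gaps, and pseudospectrum under real Ginibre and absolutely continuous perturbations. arXiv:2005.08930 (2020)
\bibitem{BC} Bordenave, C., Chafa\"{\i}, D.: Around the circular law. Probab. Surv. 9, 1--89 (2012)
\bibitem{BT} Bourgain, J., Tzafriri, L.: Invertibility of ``large'' submatrices with applications to the geometry of Banach spaces and harmonic analysis. Israel J. Math. 57, 137--224 (1987)
\bibitem{Connes} Connes, A.: Classification of injective factors. Ann. of Math. 104, 73--115 (1976)
\bibitem{DaK} Davis, C., Kahan, W.M.: The rotation of eigenvectors by a perturbation. III. SIAM J. Numer. Anal. 7, 1--46 (1970)
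\bibitem{DK} Demmel, J.W., K{\aa}gstr\"om, B.: Computing stable eigendecompositions of matrix pencils. Linear Algebra Appl. 88/89, 139--186 (1987)
\bibitem{DSZ} Dykema, K., Sukochev, F., Zanin, D.: A decomposition theorem in $\mathrm{II}_1$-factors. J. Reine Angew. Math. 708, 97--114 (2015)
\bibitem{HS} Haagerup, U., Schultz, H.: Invariant subspaces for operators in a general $\mathrm{II}_1$-factor. Publ. Math. Inst. Hautes \'Etudes Sci. 109, 19--111 (2009)
\bibitem{Kahan} Kahan, W.: Spectra of nearly Hermitian matrices. Proc. Amer. Math. Soc. 48, 11--17 (1975)
\bibitem{KK} Karow, M., Kressner, D.: On a perturbation bound for invariant subspaces of matrices. SIAM J. Matrix Anal. Appl. 35, 599--618 (2014)
\bibitem{KPC} Konstantinov, M.M., Petkov, P.H., Christov, N.D.: Nonlocal perturbation analysis of the Schur system of a matrix. SIAM J. Matrix Anal. Appl. 15, 383--392 (1994)
\bibitem{KMNT} Kressner, D., Mengi, E., Naki\'c, I., Truhar, N.: Generalized eigenvalue problems with specified eigenvalues. IMA J. Numer. Anal. 34, 480--501 (2014)
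\bibitem{LW} Lyu, H., Wang, R.: Perturbation of invariant subspaces for ill-conditioned eigensystem. arXiv:2203.00068 (2022)
\bibitem{Mal} Malyshev, A.N.: Parallel algorithm for solving some spectral problems of linear algebra. Linear Algebra Appl. 188/189, 489--520 (1993)
\bibitem{MNO} Minenkova, A., Nitch-Griffin, E., Olshevsky, V.: Backward stability of the Schur decomposition under small perturbation. arXiv:2108.02312 (2021)
\bibitem{Petkov} Petkov, P.H.: Componentwise perturbation analysis of the Schur decomposition of a matrix. SIAM J. Matrix Anal. Appl. 42, 108--133 (2021)
\bibitem{Rav} Ravichandran, M.: Principal submatrices, restricted invertibility, and a quantitative Gauss--Lucas theorem. Int. Math. Res. Not. IMRN (2020)
\bibitem{Sniady} \'Sniady, P.: Random regularization of Brown spectral measure. J. Funct. Anal. 193, 291--313 (2002)
\bibitem{SpS} Spielman, D.A., Srivastava, N.: An elementary proof of the restricted invertibility theorem. Israel J. Math. 190, 83--91 (2012)
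\bibitem{Stewart} Stewart, G.W.: Error and perturbation bounds for subspaces associated with certain eigenvalue problems. SIAM Rev. 15, 727--764 (1973)
\bibitem{SS} Stewart, G.W., Sun, J.-G.: Matrix Perturbation Theory. Academic Press, Boston (1990)
\bibitem{Sun} Sun, J.-G.: Perturbation bounds for the generalized Schur decomposition. SIAM J. Matrix Anal. Appl. 16, 1328--1340 (1995)
\bibitem{TV} Tao, T., Vu, V.: Random matrices: universality of ESDs and the circular law (with an appendix by M. Krishnapur). Ann. Probab. 38, 2023--2065 (2010)
\bibitem{TE} Trefethen, L.N., Embree, M.: Spectra and Pseudospectra. Princeton University Press, Princeton (2005)
\bibitem{Varah} Varah, J.M.: On the separation of two matrices. SIAM J. Numer. Anal. 16, 216--222 (1979)
\bibitem{ZLW} Zhang, G., Li, H., Wei, Y.: Componentwise perturbation analysis for the generalized Schur decomposition. arXiv:2110.12725 (2021)
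\end{thebibliography}

\end{document}
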